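\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of the chaining bound\\ on product index spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Bednorz's bound for a stochastic process indexed by a product $U\times T$, whose marginal processes are controlled by admissible families of distances. The bound is the sum of a chaining functional of $T$ and an entropy functional of $U$. The proof rounds the points of a finite set repeatedly, from fine scales to coarse ones, and needs neither a distance nor a sequence of partitions on the product. It lowers the constant from $24$ to $32/15$ and the required shift of levels from $\tau\geqslant 4$ to $\tau\geqslant 3$. Examples show that the bound fails for $\tau\leqslant 2$ and that the constant cannot be smaller than $2$.
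\end{abstract}

\section{Introduction}

Throughout, $U$ and $T$ are non-empty sets and $X(u,t)$, $u\in U$, $t\in T$, is a real or complex process with integrable increments. We put $N_0=1$ and $N_n=2^{2^n}$ for $n\geqslant 1$, and we allow a distance to vanish on distinct points. As in \cite{Tal}, the expectation of a supremum means the supremum of the expected maxima over finite subsets. For countable index sets, or for separable processes, this is the ordinary expectation.
\smallskip

\noindent
Product index sets arise from series of vectors. Let $I$ be a countable set, $(v_i)_{i\in I}$ vectors in a Banach space, $(g_i)_{i\in I}$ independent standard normal variables and $U$ a set of scalar sequences. When the series converge, duality gives
$$
\sup_{u\in U}\Big\|\sum_{i\in I}u_iv_ig_i\Big\|=\sup_{u\in U}\sup_{t\in T}\Big|\sum_{i\in I}u_it_ig_i\Big|,\qquad T=\{(x^{\ast}(v_i))_{i\in I}:\;\|x^{\ast}\|\leqslant 1\}.
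$$
If $U$ consists of the indicators of a VC class, we are led to maximal inequalities. If it consists of the values of characters of a compact Abelian group, we are led to Fernique's theorem on vector-valued random Fourier series, see Theorem 3.3.1 in \cite{Tal}. The versions of both results for random signs were obtained in \cite{B-L}.
\smallskip

\noindent
Bednorz \cite{Bed} found a general estimate behind these examples. Suppose that the increments of $X$ in each variable separately are controlled by admissible families of distances. His main result, Theorem 2.3 in \cite{Bed}, says that for $\tau\geqslant 4$
\begin{equation}\label{old}
\mathbf{E}\sup_{u,v\in U}\sup_{s,t\in T}|X(u,t)-X(v,s)|\leqslant 24\left(\gamma^{\tau}_{X,U}(T)+\mathcal{E}^{\tau}_{X,T}(U)\right).
\end{equation}
Here $\gamma^{\tau}_{X,U}(T)$ is a chaining functional, $\mathcal{E}^{\tau}_{X,T}(U)$ is an entropy functional and $\tau$ is a shift of levels. All definitions are recalled in Section 2. Related bounds, in terms of other quantities, are known for Gaussian processes \cite{Mau,B-M-M} and for Bernoulli processes \cite{C-R}.
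\smallskip

\noindent
The proof in \cite{Bed} has three stages. The optimal quantiles of the increments are shown to be distances, and a chaining theorem is proved for such distances. Then an admissible sequence of partitions of $U\times T$ is built, by intersecting partitions from different levels and shifting the indices, and the diameters of its cells are estimated. The obstacle which this construction overcomes is that the distance used to cover $U$ depends on a point of $T$, and this point changes from one level to the next.
\smallskip

\noindent
The purpose of this note is to replace the three stages by one direct argument. At level $n$ we approximate not the original point, but its approximation from level $n+1$. Every link of the chain then joins a point to its own rounding, so coverings from different levels are never compared. A link consists of one move in $T$ and one move in $U$, so the assumptions on the marginal processes apply as they stand. The chain starts at the point itself and is finite. In this way we obtain (\ref{old}) for $\tau\geqslant 3$ with the constant $32/15$, using no auxiliary results.
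\smallskip

\noindent
The ingredients have appeared before. The choice of a point of nearly smallest entropy in each cell of $T$ is taken from \cite{Bed}, whose theorem extends the idea of Theorem 3.3.1 in \cite{Tal}. The summation of the excesses of increments over their thresholds is also from \cite{Bed}. Composing projections from fine to coarse nets is classical in entropy bounds for a single distance, see the proof of Theorem 11.1 in \cite{L-T}. What we add is the observation that this order of approximation makes the construction on the product unnecessary. Section 2 contains the whole proof. Section 3 records the Gaussian case, and Section 4 shows that the range of $\tau$ is optimal and the constant nearly so.

\section{Upper bounds}

We use the definitions of \cite{Bed}. For an integrable variable $Y$ let $\bar{q}_n(Y)$ be the smallest $q\geqslant 0$ such that
\begin{equation}\label{quant}
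\mathbf{E}(|Y|-q)_{+}\leqslant \frac{q}{N_n}.
\end{equation}
The left side is non-increasing in $q$ and the right side is increasing, so (\ref{quant}) holds for every $q\geqslant\bar{q}_n(Y)$. Distances $q_0\leqslant q_1\leqslant\ldots$ on the index set of a process $Z$ form an \textit{admissible} family if $q_n(x,y)\geqslant \bar{q}_n(Z(x)-Z(y))$ for all $n,x,y$. For each $u\in U$ we fix a family $q_{n,u}$ on $T$, admissible for $t\mapsto X(u,t)$. For each $t\in T$ we fix a family $q_{n,t}$ on $U$, admissible for $u\mapsto X(u,t)$.
\smallskip

\noindent
A sequence $\mathcal{C}=(\mathcal{C}_n)_{n\geqslant 0}$ of partitions of $T$ is \textit{admissible} if $\mathcal{C}_{n+1}$ refines $\mathcal{C}_n$ and $|\mathcal{C}_n|\leqslant N_n$ for all $n$. The cell of $\mathcal{C}_n$ containing $t$ is denoted by $C_n(t)$. For an integer $\tau\geqslant 0$ put
$$
\Delta_{n,U}(C)=\sup_{s,t\in C}\sup_{u\in U}q_{n,u}(s,t),\qquad
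\gamma^{\tau}_{X,U}(T)=\inf_{\mathcal{C}}\sup_{t\in T}\sum^{\infty}_{n=0}\Delta_{n+\tau,U}(C_n(t)),
$$
with the infimum over admissible sequences. Let $N(U,d,r)$ be the least number of $d$-balls of radius $r$, centred in $U$, which cover $U$, and put
$$
e^{\tau}_{n,t}=\inf\{r>0:\;N(U,q_{n+\tau,t},r)\leqslant N_n\},\qquad
\mathcal{E}^{\tau}_{X,T}(U)=\sup_{t\in T}\sum^{\infty}_{n=0}e^{\tau}_{n,t}.
$$

\begin{thm}\label{main}
For admissible families $q_{n,u}$, $q_{n,t}$ as above and every integer $\tau\geqslant 3$,
\begin{equation}\label{new}
\mathbf{E}\sup_{u,v\in U}\sup_{s,t\in T}|X(u,t)-X(v,s)|\leqslant \frac{32}{15}\left(\gamma^{\tau}_{X,U}(T)+\mathcal{E}^{\tau}_{X,T}(U)\right).
\end{equation}
\end{thm}
\begin{proof}
Assume that the right side is finite. Fix $\varepsilon>0$ and an admissible sequence $\mathcal{C}$ which attains $\gamma^{\tau}_{X,U}(T)$ up to $\varepsilon$. For $C\in\mathcal{C}_n$ let
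$$
r_n(C)=\inf_{s\in C}e^{\tau}_{n,s}+2^{-n}\varepsilon,\qquad a_n(C)=\Delta_{n+\tau,U}(C)+r_n(C).
$$
Since $t\in C_n(t)$, we have for every $t\in T$
\begin{equation}\label{sum}
\sum^{\infty}_{n=0}a_n(C_n(t))\leqslant S:=\gamma^{\tau}_{X,U}(T)+\mathcal{E}^{\tau}_{X,T}(U)+3\varepsilon.
\end{equation}

\noindent
\textit{One rounding.} Fix $n$. By the definition of $r_n(C)$, each $C\in\mathcal{C}_n$ contains a point $t_C$ for which $U$ can be covered by at most $N_n$ balls of radius $r_n(C)$ in the distance $q_{n+\tau,t_C}$. Fix such a point and such a covering. For $z=(u,t)$ with $t\in C$ let $\pi_n(z)=(u',t_C)$, where $u'$ is the centre of one of these balls containing $u$. The map $\pi_n$ takes at most $N_n^2\leqslant N_{n+1}$ values, and $\pi_0$ takes a single value $z_0$. Passing through the point $(u,t_C)$ we get
\begin{align*}
R_n(z)&:=\big(|X(z)-X(\pi_n(z))|-a_n(C)\big)_{+}\\
&\leqslant \big(|X(u,t)-X(u,t_C)|-\Delta_{n+\tau,U}(C)\big)_{+}\\
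&\qquad+\big(|X(u,t_C)-X(u',t_C)|-r_n(C)\big)_{+}.
\end{align*}
We have $\Delta_{n+\tau,U}(C)\geqslant q_{n+\tau,u}(t,t_C)$ and $r_n(C)\geqslant q_{n+\tau,t_C}(u,u')$. Hence (\ref{quant}) applies to both terms at level $n+\tau$, and
\begin{equation}\label{excess}
\mathbf{E}R_n(z)\leqslant \frac{a_n(C)}{N_{n+\tau}}\leqslant\frac{S}{N_{n+\tau}}.
\end{equation}

\noindent
\textit{Repeated rounding.} Let $F\subset U\times T$ be finite and choose $m\geqslant 1$ with $|F|\leqslant N_{m+1}$. Put $F_m=F$ and $F_n=\pi_n(F_{n+1})$ for $n=m-1,\ldots,0$, so that $|F_n|\leqslant N_{n+1}$ for all $n\leqslant m$. Given $z=(u,t)\in F$, define in the same way $z_m=z$ and $z_n=\pi_n(z_{n+1})\in F_n$. This chain ends at $z_0$.

The second coordinate of $z_n$ lies in $C_n(t)$. Indeed, this is true for $n=m$, and if the second coordinate of $z_{n+1}$ lies in $C_{n+1}(t)\subset C_n(t)$, then $\pi_n$ keeps it in $C_n(t)$. In particular the threshold in $R_n(z_{n+1})$ equals $a_n(C_n(t))$, and by (\ref{sum})
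$$
|X(z)-X(z_0)|\leqslant\sum^{m-1}_{n=0}\big(a_n(C_n(t))+R_n(z_{n+1})\big)\leqslant S+\sum^{m-1}_{n=0}\sum_{y\in F_{n+1}}R_n(y).
$$
The last expression does not depend on $z$. For $\tau\geqslant 3$ we have $N_{n+2}/N_{n+\tau}\leqslant 1/N_{n+2}\leqslant 16^{-n-1}$, so (\ref{excess}) gives
$$
\mathbf{E}\max_{z\in F}|X(z)-X(z_0)|\leqslant S+S\sum^{\infty}_{n=0}\frac{N_{n+2}}{N_{n+\tau}}\leqslant\frac{16}{15}S.
$$
Therefore $\mathbf{E}\max_{z,z'\in F}|X(z)-X(z')|\leqslant\frac{32}{15}S$. Take the supremum over $F$ and let $\varepsilon\rightarrow 0$.
\end{proof}

\noindent
The proof used neither the triangle inequality for $q_{n,u}$, $q_{n,t}$ nor their monotonicity in $n$. It applies without change to processes with values in a separable Banach space, with $|\cdot|$ read as the norm. It also contains the bounds for a single index set, Theorem 2.2 and (2.3) in \cite{Bed}.

\begin{rem}\label{single}
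If $U$ or $T$ is a single point, then (\ref{new}) holds for all $\tau\geqslant 2$ with the constant $8/3$ in place of $32/15$.
\end{rem}
\begin{proof}
Now $\pi_n$ takes at most $N_n$ values. Choose $m\geqslant 1$ with $|F|\leqslant N_m$. The last series in the proof above is then replaced by $\sum_{n\geqslant 0}N_{n+1}/N_{n+\tau}\leqslant\sum_{n\geqslant 0}4^{-n-1}=1/3$.
\end{proof}

\section{Gaussian case}

Let $U,T\subset\mathbb{C}^I$ be such that $ut=(u_it_i)_{i\in I}\in\ell^2(I)$ for all $u\in U$, $t\in T$. Consider the process $G(u,t)=\sum_{i\in I}u_it_ig_i$ and put
$$
d_t(u,v)=\|t(u-v)\|_2,\qquad d_U(s,t)=\sup_{u\in U}\|u(s-t)\|_2.
$$
As usual, for a distance $d$, possibly with infinite values,
\begin{align*}
\gamma_2(T,d)&=\inf_{\mathcal{C}}\sup_{t\in T}\sum^{\infty}_{n=0}2^{\frac{n}{2}}\,\mathrm{diam}_d(C_n(t)),\\
\mathcal{E}(U,d)&=\sum^{\infty}_{n=0}2^{\frac{n}{2}}\inf\{r>0:\;N(U,d,r)\leqslant N_n\}.
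\end{align*}

\begin{cor}\label{gauss}
For such sets $U$ and $T$,
$$
\mathbf{E}\sup_{u,v\in U}\sup_{s,t\in T}|G(u,t)-G(v,s)|\leqslant 13\Big(\gamma_2(T,d_U)+\sup_{t\in T}\mathcal{E}(U,d_t)\Big).
$$
\end{cor}
\begin{proof}
Let $Y=\sum_{i\in I}x_ig_i$ with $0\neq x\in\ell^2(I)$, and let $p=2^n$. Then $\|Y\|_p\leqslant\sqrt{p}\|x\|_2$. For $p=1$ this follows from $\|Y\|_1\leqslant\|Y\|_2$. For $p\geqslant 2$ it follows from the real case, since $\|Y\|_p^2\leqslant\|\mathrm{Re}\,Y\|_p^2+\|\mathrm{Im}\,Y\|_p^2$. Taking $q=2\sqrt{p}\|x\|_2$ and using $(y-1)_{+}\leqslant y^p$ for $y\geqslant 0$, we get
$$
\mathbf{E}(|Y|-q)_{+}\leqslant q\,\mathbf{E}(|Y|/q)^p\leqslant q2^{-p}\leqslant q/N_n.
$$
So the families $q_{n,u}(s,t)=2^{1+\frac{n}{2}}\|u(s-t)\|_2$ and $q_{n,t}=2^{1+\frac{n}{2}}d_t$ are admissible. Apply Theorem \ref{main} with $\tau=3$ and note that $2^{\frac{5}{2}}\cdot\frac{32}{15}<13$.
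\end{proof}

\noindent
Since $d_U(s,t)\leqslant\sup_{u\in U}\|u\|_{\infty}\|s-t\|_2$, this gives the estimate of Corollary 3.1 in \cite{Bed}, which is the form used there for VC classes and Fourier series.

\section{Examples}

We finish by checking how much room is left in Theorem \ref{main}.

\begin{rem}
For no $\tau$ can the constant in (\ref{new}) be replaced by a number smaller than $2$.
\end{rem}
\begin{proof}
Let $T$ be a single point, $U=\{-1,0,1\}$, $X(u,t)=u$ and $q_{n,t}(u,v)=|u-v|$. Then $\gamma^{\tau}_{X,U}(T)=0$, $e^{\tau}_{0,t}=1$ and $e^{\tau}_{n,t}=0$ for $n\geqslant 1$. The left side of (\ref{new}) equals $2$.
\end{proof}

\noindent
In contrast with Remark \ref{single}, the shift $\tau=2$ is not enough on a general product. Both functionals are non-decreasing in $\tau$, so the next example excludes all $\tau\leqslant 2$.

\begin{rem}
There exist countable sets $U,T$, a process $X$ and admissible families of distances such that $\gamma^{2}_{X,U}(T)\leqslant 5$ and $\mathcal{E}^{2}_{X,T}(U)\leqslant 4$, while the left side of (\ref{new}) is infinite.
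\end{rem}
\begin{proof}
Let $U=\{1,2,\ldots\}$ and let $T$ be the disjoint union of sets $T_k$, $k\geqslant 1$, with $|T_k|=N_k/2$. For $t\in T_k$ and $u<N_k$ take events $A_{u,t}$ of probability $2^{-k}/N_{k+1}$. We may take all these events disjoint, because their probabilities add up to less than $1$. For $t\in T_k$ put $X(u,t)=2^k1_{A_{u,t}}$ if $u<N_k$ and $X(u,t)=0$ otherwise. By disjointness, the left side of (\ref{new}) equals
$$
\sum_{u\in U,\,t\in T}\mathbf{E}X(u,t)=\sum^{\infty}_{k=1}\frac{N_k(N_k-1)}{2N_{k+1}}=\infty.
$$
Inequality (\ref{quant}) always holds for $q=N_n\mathbf{E}|Y|$. Hence $N_n$ times the $L^1$ norm of the increment defines admissible families $q_{n,u}$ and $q_{n,t}$. To estimate them we use that $\mathbf{E}|X(u,t)|\leqslant 1/N_{k+1}$ for $t\in T_k$.

Let $t\in T_k$. We have $e^2_{n,t}\leqslant 2N_{n+2}/N_{k+1}$ for $n<k$. For $n\geqslant k$ we have $e^2_{n,t}=0$, since there are only $N_k$ different variables $X(u,t)$, $u\in U$. As $N_{j+1}\geqslant 2N_j$, it follows that $\sum_{n\geqslant 0}e^2_{n,t}\leqslant 4$.

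Let $\mathcal{C}_0=\{T\}$. For $n\geqslant 1$ let $\mathcal{C}_n$ consist of the singletons of $T_1\cup\ldots\cup T_n$, the set $T_{n+1}$ and the set $W_n=\bigcup_{k\geqslant n+2}T_k$. These partitions are nested, and by induction $|\mathcal{C}_n|=2+\frac{1}{2}\sum^n_{k=1}N_k\leqslant N_n$. Moreover
$$
\Delta_{2,U}(T)\leqslant 2,\qquad \Delta_{n+2,U}(T_{n+1})\leqslant 2,\qquad \Delta_{n+2,U}(W_n)\leqslant\frac{2N_{n+2}}{N_{n+3}}=\frac{2}{N_{n+2}}.
$$
Singletons have diameter $0$, and a point belongs to $T_{n+1}$ for at most one $n$. Thus $\gamma^2_{X,U}(T)\leqslant 4+2\sum_{n\geqslant 1}N_{n+2}^{-1}\leqslant 5$.
\end{proof}

\end{document}
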